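# A Square-Root Law for Instructional Sequencing: Oracle Complexity under Monotone Transfer with Bounded Synergy

Claude

*Autonomous unpublished manuscript*

## Abstract

How good a teaching order can a planner find if it may consult the learner model only polynomially many times? We study this question in the sequencing model of Han et al., with $m$ concepts and success probabilities that are monotone in the mastered set. The answer is governed by the *synergy* $\beta\ge1$ of the learner model, which equals one under diminishing returns. The best approximation ratio is $\min\{\beta\sqrt m,\,m\}$, up to a factor $O(\log m)$. A deterministic search attains $2\beta\sqrt m$ on every prerequisite DAG, with polynomially many calls but possibly exponential time. The lower bound holds for randomized planners with unlimited time and no prerequisites.

On *layered* curricula, which consist of consecutive units with no internal prerequisites, we attain expected ratio $O(\beta\sqrt{m\log m})$ in polynomial time. If, in addition, each success probability varies by at most a factor $\rho\ge\beta$, we attain $2\sqrt{\beta\rho}-\beta$. This is within a factor two of optimal for planners making subexponentially many calls. With general prerequisites, beating the trivial ratio $\rho$ is hard under the Unique Games Conjecture, even at $\beta=1$.

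## 1 Introduction

Han, Chen, Jiang, Shi and Stevens [1] reduce instructional sequencing to a deterministic ordering problem. Teaching concept $v$ after the set $s$ costs $T_v/p(v,s)$, where $p$ is a success probability supplied by a black-box learner model. Their results occupy two extremes. Exact search finds an optimal order but may evaluate $p$ exponentially many times. For monotone $p$, a diagnostic with $2m$ evaluations certifies that every order is within the dynamic range $\rho$ of optimal, but it does not help to choose one. *When the diagnostic is large, how close to optimal can a planner get with polynomially many evaluations?*

Greedy sequencing guarantees the ratio $\min\{m,\rho\}$, and under monotonicity alone we show that little more is possible. The obstacle is a hidden group of concepts that helps only when all its members are mastered. It is natural to exclude such groups by assuming diminishing returns. However, the cost is a sum of *reciprocals*, so one poorly supported concept can dominate it. The concepts that would supply the support need support themselves. The assumption improves the worst case of greedy by at most a factor two.

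Other planners gain a square root. We measure group effects by a parameter $\beta$ and prove the following bounds for monotone oracles. Lower bounds apply to polynomially many calls, and ratios of randomized planners are in expectation.

| Curriculum | Time | Upper bound | Lower bound |
|---|---|---|---|
| any DAG | unrestricted | $\min\{2\beta\sqrt m,\ m\}$ | $\Omega(\min\{\beta\sqrt{m/\log m},\ m/\log m\})$ |
| layered | polynomial | $O(\min\{\beta\sqrt{m\log m},\ m\})$ | as above |
| layered, fixed $\rho\ge\beta$ | polynomial | $2\sqrt{\beta\rho}-\beta$ | $\min\{\sqrt{\beta\rho},\ \rho/2\}-\varepsilon$ |

The first two rows need no bound on attempt costs or success probabilities. The second rests on a structural fact: once concepts receive random price caps, each concept can obtain enough support from the cascade started by a *single* earlier concept. Choosing these single supporters is a minimum arborescence problem.

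To our knowledge, these are the first bounds on the oracle complexity of this problem. At $\beta=1$ the upper bounds cover all submodular learner models, while the lower bounds use the larger fractionally subadditive class. Section 6 gives separate hardness results for the explicit pairwise models of [1].

## 2 Related Work

### 2.1 Sequencing and Ordering Problems

Han et al. [1] prove NP-hardness, identify exactly solvable cases, and construct instances with greedy regret up to 45.1%. Neighbor-aided network installation is a related problem on an undirected graph, where each vertex pays a common function of its number of earlier neighbors. Gutfraind et al. [2] show that greedy can lose a linear factor there. Abboud and Schwartz [3] determine the oracle approximability of submodular linear ordering, which also has square-root order. That objective sums one function over all prefixes. Ours evaluates a different reciprocal at each prefix, selected by the next concept.

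### 2.2 Set Functions under Value Queries

Our synergy parameter is the standard approximate form of fractional subadditivity, or XOS [4–6]. Goemans et al. [7] approximate a monotone submodular function everywhere within $O(\sqrt m\log m)$ from value queries. Followed by exhaustive search, this gives the same ratio for submodular learner models that can be queried on arbitrary subsets. It is the closest earlier guarantee we know. Theorem 1 removes the logarithm, covers every $\beta$, and queries only legal learner states. Theorem 3 removes the exhaustive search on layered curricula.

Balcan et al. [8] learn XOS functions within $O(\sqrt m)$ on most sets from a distribution, which gives no control on the prefixes of an optimal order. Our search instead uses upper bounds inferred from past queries, as studied by Černý et al. [9]. It combines them with lazy path evaluation [10] and a count of surprising answers in the spirit of eluder dimension [11]. Our lower bounds use the planted-set method [12, 13], applied along a chain of hidden sets.

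### 2.3 Cascades and Arborescences

Minimum arborescences are computable in polynomial time [14]. Random thresholds and their associated backward walks come from Kempe, Kleinberg and Tardos [15]. Their analysis concerns expected spread, whereas we must control the expected reciprocal of the spread. Paying for a random sample in order to help the remainder follows the influence-and-exploit idea of Hartline, Mirrokni and Sundararajan [16].

## 3 Model and Synergy

**Definition 1 (Collapsed sequencing problem [1]).** Let $G$ be a prerequisite DAG on a set $V$ of $m$ unmastered concepts. Let $\mathcal F_v$ be the family of prerequisite-closed sets that contain the ancestors $\operatorname{anc}(v)$ but not $v$. For $s\in\mathcal F_v$, teaching $v$ costs
$$c(v,s)=T_v/p(v,s),\qquad T_v>0,\quad p(v,s)\in(0,1].$$
The cost $C(\sigma)$ of a topological order $\sigma$ is the sum of these costs, with $s$ the set preceding $v$. Its minimum is $C^*$.

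The planner knows $G$ and the $T_v$. One *call* returns one value $p(v,s)$ with $s\in\mathcal F_v$. Throughout, $p$ is *monotone*: $s\subseteq s'$ implies $p(v,s)\le p(v,s')$. Its *range* is at most $\rho$ if $p(v,s')\le\rho\,p(v,s)$ for all $v$ and all $s,s'\in\mathcal F_v$. Running times count calls, arithmetic operations and uniform random draws at unit cost. For a vector $a$, write $a(s)=\sum_{u\in s}a(u)$.

**Definition 2 (Synergy).** The oracle has synergy at most $\beta\ge1$ if, for every $v$ and every nonempty $P\in\mathcal F_v$, some probability vector $a$ supported on $P$ satisfies
$$p(v,s)\ \ge\ \frac{a(s)}{\beta}\,p(v,P)\qquad\text{for all }s\in\mathcal F_v. \tag{1}$$
We call $a$ a *witness* for $(v,P)$. The planner is not given witnesses.

At $\beta=1$, credit for success can be divided among the mastered concepts so that any subset delivers at least its share. Submodular oracles have this property [4]. So do the pairwise oracles $\phi_v(b_v+\sum_{u\in s}w_{uv})$ of [1] whenever the links $\phi_v$ are concave. Restrictions of subadditive set functions have $\beta=O(\log m)$ [5, 6]. An oracle of range at most $\rho$ has synergy at most $\rho$, so every monotone oracle is covered by some $\beta$.

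**Proposition 1 (Greedy baseline).** *Always teaching a cheapest feasible concept has ratio at most $\min\{m,\rho\}$. Its ratio can be at least $\frac12\min\{m,\rho\}$, even with $\beta=1$ and no prerequisites.*

Complete proofs of all statements are in the supplementary material.

## 4 Oracle Complexity of the Collapsed Problem

**Optimistic search.** Let $\mathcal K_v$ be the states at which $p(v,\cdot)$ has been evaluated. Initially it contains $\operatorname{anc}(v)$ and the states
$$s_{v,u}=\operatorname{anc}(v)\cup\operatorname{anc}(u)\cup\{u\}$$
for all $u$ other than $v$ and its descendants. For nonempty $P\in\mathcal F_v$, define
$$\hat p(v,P)=\max\bigl\{x(P):\ x\ge0\text{ supported on }P,\ \ x(s)\le p(v,s)\ \text{for all } s\in\mathcal K_v\bigr\}. \tag{2}$$
If $\varnothing\in\mathcal F_v$, set $\hat p(v,\varnothing)=p(v,\varnothing)$.

In each round, find an exactly optimal order for the costs $T_v/\hat p(v,P)$, and call the oracle on its $m$ pairs $(v,P)$. A pair is a *surprise* if its estimate exceeded $2\sqrt m\,p(v,P)$. Return the order from the first round without surprises.

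**Theorem 1 (Square-root upper bound).** *For every prerequisite DAG and every monotone oracle of synergy at most $\beta$, optimistic search makes $O(m^{7/2}\log m)$ calls and returns an order of cost at most $2\beta\sqrt m\,C^*$. It does not need to know $\beta$. Its running time may be exponential.*

*Proof sketch.* Witnesses give $\hat p\ge p/\beta$, which yields the ratio. Each surprise produces a probability vector with small coordinates. Vectors from surprises of similar magnitude are nearly orthogonal, and there can be only $\sqrt m$ of them.

**Can more calls do better?** Polynomially many cannot, apart from a logarithmic factor.

**Theorem 2 (Oracle lower bound).** *Let $\beta\ge1$, and consider a randomized planner that makes at most $Q$ calls on $m$ concepts. Put $t=\lceil\ln(10(Q+m))\rceil$. There is an instance with no prerequisites and a monotone oracle of synergy at most $\beta$ on which, with probability at least $9/10$, the planner's ratio is*
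$$\Omega\bigl(\min\{\beta\sqrt{m/t},\ m/t\}\bigr).$$

*Proof sketch.* One concept $z$ makes everything else cheap. A chain of hidden sets leads to $z$ at constant total cost. A planner that cannot locate these sets can afford only a geometrically shrinking fraction of each successive group, and so reaches $z$ with little support.

**Corollary 1 (Square-root law).** *For monotone oracles of synergy at most $\beta$, the best ratio achievable with polynomially many calls and unrestricted time is $\min\{\beta\sqrt m,m\}$, up to a factor $O(\log m)$. At $\beta=1$ it lies between $\Omega(\sqrt{m/\log m})$ and $2\sqrt m$.*

## 5 Polynomial-Time Sequencing on Layered Curricula

A curriculum is *layered* if it splits into units $U_1,\dots,U_r$ such that $u$ is an ancestor of $v$ exactly when $u$ lies in an earlier unit. The prerequisite graphs of both the hardness family and the trap family of [1] are layered. Units can be optimized separately, so we describe the algorithms for one unit.

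**Cascades.** Given a scale $\gamma>0$, draw independent uniform $\theta_x\in(0,1]$ and give each concept $x$ the price cap $\gamma/\theta_x$.

1. For each $u$, simulate the *cascade* $D(u)$. Start from $D=\{u\}$ and keep adding concepts $x\notin D$ with $c(x,D)\le\gamma/\theta_x$ until none remains.
2. Form a digraph on $V\cup\{0\}$ with arc lengths $\ell(0,v)=c(v,\varnothing)$ and $\ell(u,v)=c(v,D(u)\setminus\{v\})$. Compute a minimum spanning arborescence rooted at $0$.
3. Visit its vertices with parents before children. At $v$, teach the unmastered members of $D(v)$ in the order in which they joined it.

The *cascade planner* runs this procedure $O(\log m)$ times at each of $O(\log m)$ scales. It returns the best of these orders and the greedy order.

**Theorem 3 (Polynomial-time square root).** *On a layered curriculum with a monotone oracle of synergy at most $\beta$, the cascade planner runs in polynomial time, makes $O(m^3\log^2m)$ calls, and has expected ratio $O(\min\{\beta\sqrt{m\log m},\,m\})$. It does not need to know $\beta$.*

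*Proof sketch.* The cost is at most the arborescence length plus the sum of the caps. Only a small number $K$ of concepts are expensive in an optimal order. Tracing witnesses backward from $v$ attributes a $1/K$ share of its support to one of them. The cascade from that concept may die out, so the analysis restarts it whenever a single concept offers at least as much support as it currently carries. With these restarts, the reciprocal of the support is a supermartingale.

**Dependence on the range.** The multiplicative diagnostic of [1] has a square-root counterpart too.

**Theorem 4 (Square root of the range).** *Let $1\le\beta\le\rho$, and consider monotone oracles of synergy at most $\beta$ and range at most $\rho$.*

*(a) On layered curricula, a polynomial-time planner given $\beta$ and $\rho$ has expected ratio at most $2\sqrt{\beta\rho}-\beta$.*

*(b) For fixed $\beta,\rho$ and $\varepsilon>0$, no planner making $2^{o(m)}$ calls guarantees expected ratio $\min\{\sqrt{\beta\rho},\rho/2\}-\varepsilon$, even without prerequisites.*

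*Proof sketch.* Teach a random $q$-fraction first, and order the rest by an arborescence. The sample contributes $q\rho$ to the ratio and the rest contributes $(1-q)\beta/q$. A single hidden set forces a similar trade-off on every planner.

Since $2\sqrt{\beta\rho}-\beta\le\min\{2\sqrt{\beta\rho},\rho\}$, the two bounds are within a factor two as $\varepsilon\to0$.

## 6 Limits for Explicit Oracles

Call an oracle *capped additive* if $p(v,s)=\min\{1,b_v+\sum_{u\in s}w_{uv}\}$, with $b_v>0$ and $w_{uv}\ge0$ given in the input. Such oracles are submodular and belong to the pairwise class of [1].

**Theorem 5 (Hardness of approximation).** *Consider capped additive oracles of range at most $\rho$.*

*(a) There is an absolute $\delta>0$ such that, for every sufficiently large constant $\rho$, approximating $C^*$ within $\rho^{\delta}$ is NP-hard, even without prerequisites.*

*(b) Assume the Unique Games Conjecture. For every rational $\rho>1$ and every $\varepsilon\in(0,\rho-1)$, approximating $C^*$ within $\rho-\varepsilon$ is NP-hard, even when prerequisite chains contain at most two concepts.*

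*Proof sketch.* Part (a) encodes Label Cover so that a consistent labeling is a cheap route to a concept that helps all others. Part (b) uses prerequisites as conjunctions to encode directed feedback vertex set.

Thus a power of $\rho$ is necessary even for a fully known learner model. Under the conjecture, Theorem 4(a) also cannot extend to all DAGs. A proof of the conjecture has been announced [20]; we keep it as an explicit hypothesis.

## 7 Conclusion

For monotone learner models, synergy determines what polynomially many calls can achieve, up to a logarithmic factor. On layered curricula, polynomial time suffices to come within that factor. These are worst-case statements about a given model, and we make no empirical claim about the synergy of real learners.

Three questions remain. One is to close the logarithmic gaps. Another is whether submodular oracles admit exponents below $1/2$, which our lower bounds do not exclude. The last is whether the ratio of Theorem 1 can be approached in polynomial time on arbitrary DAGs.

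---

# Supplementary Material

Fix an optimal order. Write $P_v$ for the set preceding $v$ in it, and $c_v^*=c(v,P_v)$.

## A Preliminaries and Proof of Proposition 1

### A.1 Constructing Witnesses

Definition 2 applies to any nonnegative set function $f$. We use four rules.

1. An affine function with nonnegative coefficients has synergy one. Take its coefficients on $P$, add the constant term to any one of them, and normalize. If $f(P)=0$, any probability vector works.
2. A maximum of functions of synergy at most $\beta$ has synergy at most $\beta$. Use the witness of a function attaining the maximum at $P$.
3. If $f$ has synergy one and $\phi\ge0$ is concave and nondecreasing, then $\phi\circ f$ has synergy one, because $\phi(ax)\ge a\phi(x)$ for $a\in[0,1]$.
4. For $b\ge1$, define $\psi_b(x)=x/b$ on $[0,1)$ and $\psi_b(1)=1$. If $f$ takes values in $[0,1]$ and has synergy one, then $\psi_b\circ f$ has synergy at most $b$, because $f/b\le\psi_b\circ f\le f$.

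All four constructions preserve monotonicity.

### A.2 Reduction to One Unit

In a layered curriculum, every valid order teaches the units consecutively. If $W$ is the union of the units before $U$, the cost of $U$ is that of a prerequisite-free instance with oracle $p(v,W\cup\cdot)$. The optimum is the sum of the unit optima.

Monotonicity and range pass to each unit. Synergy does too: given a witness $a$ on $W\cup P$, move its mass on $W$ to any element of $P$. The resulting vector $a'$ satisfies $a'(s)\le a(W\cup s)$, so it is a witness for the unit oracle.

### A.3 Greedy Sequencing

At any greedy state $s\ne V$, let $w$ be the first concept of the optimal order outside $s$. Then $P_w\subseteq s$, so $w$ is feasible and $c(w,s)\le c_w^*\le C^*$. Each greedy step therefore costs at most $C^*$. Also, every order pays at most $\rho c_v^*$ for each $v$. This proves the upper bound.

For the lower bound, take a concept $z$ with $T_z=\rho+1$ and success probability one. The other $m-1$ concepts have $T_v=1$, and their success probability is $1/\rho$ before $z$ and one afterwards. Greedy teaches $z$ last and pays $m\rho+1$. Teaching $z$ first costs $m+\rho$. The ratio is at least $\frac12\min\{m,\rho\}$. ∎

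## B Proof of Theorem 1: Square-Root Upper Bound

### B.1 Approximation Ratio

If $a$ is a witness for $(v,P)$, then $x=a\,p(v,P)/\beta$ is feasible in (2). Hence $\hat p\ge p/\beta$ in every round, and the optimum under $\hat p$ is at most $\beta C^*$. In the last round, each true cost along the chosen order is at most $2\sqrt m$ times its estimate. The returned order therefore costs at most $2\beta\sqrt m\,C^*$.

### B.2 Number of Surprises

Fix $v$ and write $\pi_u=p(v,s_{v,u})$. Consider a surprise $(v,P)$ with estimate $\hat p$. The set $P$ is nonempty; let $x$ attain (2). For $u\in P$ we have $u\in s_{v,u}\subseteq P$, so
$$x(u)\le\pi_u\le p(v,P)<\frac{\hat p}{2\sqrt m}. \tag{3}$$
For the $u\in P$ with largest $\pi_u$, this gives $2\sqrt m\,\pi_u<\hat p\le m\pi_u$. Thus the estimates of all surprises at $v$ lie in $O(m\log m)$ dyadic intervals $[2^k,2^{k+1})$.

Fix one interval. List its surprises chronologically as $P_1,\dots,P_N$, with estimates $\hat p_i$ and maximizers $x_i$. Each $a_i=x_i/\hat p_i$ is a probability vector on $P_i$. By (3), its coordinates are below $1/(2\sqrt m)$.

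Each round evaluates $v$ once. So for $i<j$, the state $P_i$ belongs to $\mathcal K_v$ when $x_j$ is computed, and
$$a_j(P_i)\le\frac{p(v,P_i)}{\hat p_j}<\frac{\hat p_i}{2\sqrt m\,\hat p_j}<\frac1{\sqrt m}.$$
It follows that $\langle a_i,a_j\rangle\le1/(2m)$ for $i\ne j$, and $\|a_i\|_2^2\le1/(2\sqrt m)$. The coordinates of $\sum_i a_i$ sum to $N$, so Cauchy–Schwarz gives
$$\frac{N^2}{m}\le\Bigl\|\sum_i a_i\Bigr\|_2^2\le\frac{N}{2\sqrt m}+\frac{N^2}{2m}.$$
Hence $N\le\sqrt m$.

Summing over intervals and concepts, there are $O(m^{5/2}\log m)$ surprises. Every round but the last contains one. Each round makes $m$ calls, and initialization makes at most $m^2$. ∎

## C Proof of Theorem 2: Oracle Lower Bound

**Lemma 1 (Indistinguishability).** *Let $p$ be a random oracle and $\bar p$ a fixed one, with $\Pr[p(v,s)\ne\bar p(v,s)]\le\delta$ for every $(v,s)$. For every planner making at most $Q$ calls, there is a realization of $p$ on which, with probability at least $1-(Q+m)\delta$, the output has the same cost under $p$ and $\bar p$.*

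*Proof.* Fix the planner's random choices and run it on $\bar p$. This determines its calls and the $m$ pairs along its output. With probability at least $1-(Q+m)\delta$, the two oracles agree on all of them. In that case the run on $p$ is identical and its output has the same cost. Average over the planner's choices, and then select a realization of $p$. ∎

### C.1 Construction

If $m<768t$, the asserted bound is $O(1)$ and holds with a suitable constant. Otherwise, let $L\ge1$ be the largest integer with $48t\,16^L\le m$. Set
$$b=\min\{\lfloor\beta\rfloor,4^L\},\qquad M=b\,4^L/2.$$
For $1\le j\le L$, the group $V_j$ consists of $k_j=t\,4^{L+1-j}$ blocks of $d_j$ concepts each, and has a weight $w_j$, where
$$(w_j,d_j)=(2^{-j},\ 8\cdot2^j4^L)\quad\text{for }j<L,\qquad (w_L,d_L)=(1,\ 8M).$$
Then $|V_j|=32t\,16^L2^{-j}$ for $j<L$, and $|V_L|\le16t\,16^L$. The groups contain fewer than $m$ concepts in total. Add a concept $z$, and pad to $m$ with concepts of success probability one. Set $T_v=1/m$ for all $v$.

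The hidden set $H_j$ contains one uniformly random element of each block of $V_j$, chosen independently. Define
$$\bar g_j(s)=\min\Bigl\{1,\ \frac t{k_j}+\frac{2|s\cap V_j|}{|V_j|}\Bigr\},\qquad g_j(s)=\max\Bigl\{\bar g_j(s),\ \frac{|s\cap H_j|}{k_j}\Bigr\}.$$
Put $y_j=\psi_b\circ g_j$ and $y_{L+1}=1$. The oracle is
$$p(z,s)=\frac{y_1(s)}m,\qquad p(v,s)=\max\Bigl\{\mathbf 1[z\in s],\ \frac{k_j\,y_{j+1}(s)}{w_j\,m}\Bigr\}\quad(v\in V_j).$$
Its values lie in $(0,1]$ because $k_j/w_j\le|V_j|\le m$. By Section A.1, it is monotone and has synergy at most $b\le\beta$.

The concept $z$ costs $1/y_1$. A concept of $V_j$ costs $w_j/(k_jy_{j+1})$ before $z$, and every concept costs $1/m$ after $z$. Teaching $H_L,\dots,H_1$, then $z$, and then the rest gives
$$C^*\le\sum_jw_j+1+1\le4.$$

### C.2 The Reference Oracle

Define $\bar p$ by replacing each $g_j$ with $\bar g_j$. For fixed $s$, the count $X=|s\cap H_j|$ is a sum of independent Bernoulli variables with mean $\mu=k_j|s\cap V_j|/|V_j|$. The values $g_j(s)$ and $\bar g_j(s)$ differ only if $X>t+2\mu$. By Markov's inequality applied to $e^X$, this has probability at most
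$$e^{-t-2\mu+(e-1)\mu}\le e^{-t}.$$
Each oracle value involves at most one $g_j$. Lemma 1 therefore applies with $(Q+m)\delta\le1/10$.

We claim that every order costs at least $M$ under $\bar p$. Suppose one costs less. Let $S$ be the set it teaches before $z$, and let $u_j=\bar g_j(S)$. We show by downward induction that $u_j\le2t/k_j$, which is at most $1/2$.

Each concept of $S\cap V_L$ costs $1/k_L$. Hence
$$\frac{2|S\cap V_L|}{|V_L|}\le\frac{2M}{d_L}=\frac14=\frac t{k_L},$$
which gives the case $j=L$.

For $j<L$, we have $u_{j+1}<1$. By monotonicity, each concept of $S\cap V_j$ costs at least $w_jb/(k_ju_{j+1})$. Hence
$$\frac{2|S\cap V_j|}{|V_j|}\le\frac{2M\,u_{j+1}}{w_j\,b\,d_j}=\frac{u_{j+1}}8\le\frac{t}{4k_{j+1}}=\frac t{k_j}.$$
This completes the induction. Now $z$ alone costs $b/u_1\ge b\,4^L/2=M$, a contradiction.

By Lemma 1, on some realization the planner's ratio is at least $M/4=b\,4^L/8$ with probability at least $9/10$. The theorem follows from $4^L>\sqrt{m/(768t)}$ and $b\ge\min\{\beta/2,4^L\}$. ∎

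Corollary 1 combines Proposition 1 and Theorem 1 with the case $t=\Theta(\log m)$.

## D Proof of Theorem 3: Polynomial-Time Square Root

By Section A.2, assume there are no prerequisites. Number the concepts $1,\dots,m$ in the optimal order, and write $[i]=\{1,\dots,i\}$. For $v\ge2$, let $a_v$ be a witness for $(v,[v-1])$. Then
$$c(v,s)\le\beta c_v^*/a_v(s)\qquad\text{whenever }v\notin s\text{ and }a_v(s)>0. \tag{4}$$

### D.1 Cost of One Run

**Lemma 2 (Execution).** *One run produces an order of cost at most the arborescence length plus $\sum_x\gamma/\theta_x$.*

*Proof.* After $u$ is visited, all of $D(u)$ is mastered. Suppose $v$ is still unmastered when visited. It is taught first, and by monotonicity it costs at most the length of its incoming arc.

Any other concept $x$ taught during this visit follows all earlier members of $D(v)$. It therefore costs at most $\gamma/\theta_x$. Each concept is taught exactly once. ∎

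### D.2 A Single Cascade Suffices

Call $x$ *heavy* if $x=1$ or $2\beta c_x^*>\gamma$, and *light* otherwise. Let $K$ be the number of heavy concepts. For light $x$ and $S\subseteq D(u)\cap[x-1]$,
$$\theta_x\le2a_x(S)\quad\Longrightarrow\quad x\in D(u). \tag{5}$$
Indeed, (4) gives $c(x,S)\le\gamma/(2a_x(S))\le\gamma/\theta_x$. By monotonicity, the cascade cannot stop without $x$.

**Lemma 3 (Single supporter).** *For every $v\ge2$,*
$$\mathbb E\Bigl[\min_{1\le u<v}\ell(u,v)\Bigr]\le\beta K c_v^*.$$

*Proof.* **Backward walk.** Start at $v$ and step to a concept drawn from $a_v$. From a light concept $w$, continue to a concept drawn from $a_w$. Stop on arriving at a heavy concept. The probability $h_x$ of visiting $x<v$ satisfies
$$h_x=a_v(x)+\sum_{x<w<v,\ w\text{ light}}h_w\,a_w(x).$$
Indices decrease along the walk and concept $1$ is heavy, so the walk stops at exactly one heavy concept. Hence some heavy $u_0<v$ has $h_{u_0}\ge1/K$. None of these quantities depends on $\theta$.

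**Potential.** For $i<v$ and $S\subseteq[i]$, define
$$Z_i(S)=a_v(S)+\sum_{i<w<v,\ w\text{ light}}h_w\,a_w(S).$$
Then $Z_i(\{i\})=h_i$ and $Z_{v-1}(S)=a_v(S)$. Let $x<v$ and $S\subseteq[x-1]$. If $x$ is heavy, then $Z_x(S)=Z_{x-1}(S)$. If $x$ is light, then
$$Z_x(S)=Z_{x-1}(S)-h_xa_x(S),\qquad Z_x(S\cup\{x\})=Z_x(S)+h_x. \tag{6}$$

**Scan with restarts.** We maintain a pair $(u,S)$, initially $(u_0,\{u_0\})$. Process $x=u_0+1,\dots,v-1$ in turn, writing $Z=Z_{x-1}(S)$.

- If $x$ is heavy, leave the pair unchanged.
- If $x$ is light and $h_x\ge Z$, restart with $(u,S)=(x,\{x\})$.
- If $x$ is light and $h_x<Z$, add $x$ to $S$ exactly when $\theta_x\le2a_x(S)$.

By (5), the invariant $S\subseteq D(u)$ is preserved. The pair before step $x$ depends only on $\theta_1,\dots,\theta_{x-1}$.

Let $Z'$ be the value of $Z_x$ on the updated set. We claim that $Z'>0$ and that $\mathbb E[Z/Z']\le1$, conditionally on the earlier thresholds. In the first two cases $Z'\ge Z$.

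In the third case, put $y=a_x(S)$ and $\eta=h_x/Z\in[0,1)$. If $y\ge1/2$, then $x$ is always added, and (6) gives $Z'=Z+h_x(1-y)\ge Z$. If $y<1/2$, then $Z'\ge Z(1-\eta y)>0$, and
$$\mathbb E\Bigl[\frac Z{Z'}\Bigr]=\frac{1-2y}{1-\eta y}+\frac{2y}{1+\eta(1-y)}=\frac{(1-\eta y)+\eta(1-2y)}{(1-\eta y)+\eta(1-y)(1-\eta y)}\le1.$$
The last inequality holds because $(1-y)(1-\eta y)\ge(1-y)^2\ge1-2y$.

The reciprocal of the potential is therefore a supermartingale. At the end of the scan,
$$\mathbb E[1/a_v(S)]\le1/h_{u_0}\le K.$$
The final pair has $u<v$ and $S\subseteq D(u)\setminus\{v\}$. Monotonicity and (4) give $\ell(u,v)\le c(v,S)\le\beta c_v^*/a_v(S)$. Taking expectations proves the lemma. ∎

### D.3 Main Theorem

Give concept $1$ its root arc, of length $c_1^*$. Give each $v\ge2$ its shortest arc from $[v-1]$. These arcs form an arborescence, so by Lemma 3 the minimum arborescence has expected length at most $\beta KC^*$. With probability at least $3/4$, its length is at most $4\beta KC^*$.

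With probability at least $7/8$, every $\theta_x$ is at least $1/(8m)$. Moreover,
$$\mathbb E\sum_x\theta_x^{-1}\,\mathbf 1[\theta_x\ge1/(8m)]=m\ln(8m),$$
so this sum is at most $8m\ln(8m)$ with probability at least $7/8$. By Lemma 2, with probability at least $1/2$ one run costs at most
$$4\beta KC^*+8\gamma m\ln(8m),\qquad\text{where }K\le1+2\beta C^*/\gamma. \tag{7}$$

If $m\le2$ or $\beta>\sqrt m$, the greedy order already proves the theorem. Otherwise, put $\gamma_0=\beta C^*/\sqrt{m\ln m}$. For $\gamma\in[\gamma_0,2\gamma_0]$, the bound (7) is $O(\beta\sqrt{m\log m})\,C^*$.

Let $C_{\rm gr}$ be the greedy cost. Proposition 1 gives $\gamma_0\in[C_{\rm gr}/m^2,C_{\rm gr}]$. The planner tries
$$\gamma=2^{-i}C_{\rm gr},\qquad 0\le i\le\lceil2\log_2m\rceil,$$
and one of these scales lies in $[\gamma_0,2\gamma_0]$. It makes $\lceil\log_2m\rceil$ independent runs per scale. At the correct scale, all runs exceed (7) with probability at most $1/m$. The output always costs at most $C_{\rm gr}\le mC^*$, so this event adds at most $C^*$ to the expectation.

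Each cascade takes $O(m^2)$ calls, giving $O(m^3\log^2m)$ in total. The arborescences are computed in polynomial time [14]. ∎

## E Proof of Theorem 4: Square Root of the Range

### E.1 Upper Bound

Again assume there are no prerequisites. Put each concept in $X$ independently with probability $q=\sqrt{\beta/\rho}$, and teach $X$ first. On the remaining concepts, compute a minimum arborescence with root-arc lengths $c(v,X)$ and arc lengths $\ell(u,v)=c(v,X\cup\{u\})$. Teach parents before children. By monotonicity, this costs at most the arborescence length.

The sample has expected cost at most $q\rho C^*$. To bound the rest, we exhibit a random arborescence. For $v\notin X$ with $P_v\neq\varnothing$, draw $u$ from a witness $a$ for $(v,P_v)$. Attach $v$ to $u$ if $u\notin X$, and to the root otherwise. All nonroot arcs point forward in the optimal order, so no cycle arises.

By (1), the arc entering $v$ has length at most $\beta c_v^*/a(X\cup\{u\})$. The set $X\cup\{u\}$ has the distribution of $X$ conditioned on $u\in X$. Summing over the support of $a$,
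$$\mathbb E\sum_u\frac{a(u)}{a(X\cup\{u\})}=\frac1q\,\mathbb E\sum_{u\in X}\frac{a(u)}{a(X)}\le\frac1q,$$
where an empty sum is zero. These quantities do not depend on whether $v\in X$. So $v$ contributes at most $(1-q)\beta c_v^*/q$ in expectation. The concept with $P_v=\varnothing$ satisfies the same bound using its root arc.

The expected ratio is at most $q\rho+(1-q)\beta/q=2\sqrt{\beta\rho}-\beta$. ∎

### E.2 Lower Bound

Fix a small $\eta>0$ and a large integer $d$. Take a concept $z$ and $N=kd$ further concepts, split into $k$ blocks of size $d$. The hidden set $H$ contains one uniformly random element of each block, chosen independently.

For $v\ne z$, let $T_v=1/N$, with success probability $1/\rho$ before $z$ and one afterwards. Let $T_z=1$ and
$$\bar g(s)=\min\{1,\eta+|s|/N\},\qquad p(z,s)=\max\Bigl\{\frac1\rho,\ \psi_\beta\Bigl(\max\Bigl\{\bar g(s),\frac{|s\cap H|}k\Bigr\}\Bigr)\Bigr\}.$$
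This oracle is monotone, with range at most $\rho$ and synergy at most $\beta$. Teaching $H$, then $z$, and then the rest shows that $C^*\le2+\rho/d$.

Let $\bar p$ omit the term involving $H$. By Hoeffding's inequality, any fixed call distinguishes $p$ from $\bar p$ with probability at most $e^{-2\eta^2k}$.

Consider an order that teaches $qN$ concepts before $z$. If $q+\eta\ge1$, its cost under $\bar p$ is at least $(1-\eta)\rho$. Otherwise its cost is at least $q\rho+\min\{\rho,\beta/(q+\eta)\}$. By the AM–GM inequality, in both cases the cost is at least
$$\min\{\rho,2\sqrt{\beta\rho}\}-\eta\rho.$$
With $2^{o(m)}$ calls, Lemma 1 transfers this bound to some realization of $p$ with probability $1-o(1)$ as $k\to\infty$. Divide by $2+\rho/d$, and choose $\eta$ and $1/d$ small in terms of $\varepsilon$ and $\rho$. ∎

## F Proof of Theorem 5: Hardness of Approximation

### F.1 No Prerequisites

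**Source problem.** A Label Cover instance consists of a biregular bipartite graph $(A,B,E)$, a set $\Sigma$ of $q\ge2$ labels, and maps $\pi_e:\Sigma\to\Sigma$. A labeling satisfies $e=(a,b)$ if $\pi_e$ sends the label of $a$ to that of $b$. The PCP and parallel repetition theorems [17, 18] give a constant $c_0$ with the following property. For every fixed $\xi\in(0,1/2)$, it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies less than a $\xi$-fraction of the edges, even with $q\le\xi^{-c_0}$.

**Construction.** Fix an integer $R\ge2$, and put $\eta=1/(16R^4)$ and $\xi=1/(256R^7)$. Create the concepts below, for $a\in A$, $b\in B$, $e=(a,b)\in E$ and $\alpha,\lambda\in\Sigma$. Here $y_{b,\lambda}(s)$ is the fraction of edges $e$ at $b$ with $(e,\lambda)\in s$.

| Concept | Attempt cost | Success probability before $z$, capped at one |
|---|---|---|
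| $(a,\alpha)$ | $1/(q\lvert A\rvert)$ | $1/q$ |
| $(e,\lambda)$ | $1/(q\lvert E\rvert)$ | $\eta/q+\#\{\alpha:\pi_e(\alpha)=\lambda,\ (a,\alpha)\in s\}$ |
| $(b,\lambda)$ | $1/(q\lvert B\rvert)$ | $(\eta+y_{b,\lambda}(s))/q$ |
| $b$ | $1/(q\lvert B\rvert)$ | $\eta/q+\#\{\lambda:(b,\lambda)\in s\}$ |
| $z$ | $1/q$ | $(\eta+\lvert s\cap B\rvert/\lvert B\rvert)/q$ |

Every concept other than $z$ also receives transfer weight one from $z$. The oracle is capped additive, with range at most $q/\eta=R^{O(1)}$.

**Completeness.** Given a satisfying labeling, teach its concepts row by row, then $z$, and then everything else. The chosen concepts in the first, third and fifth rows cost at most one per row. All other concepts are taught with success probability one, at total cost at most four. Thus $C^*\le7$.

**Soundness.** Suppose an order costs at most $R$, and let $S$ be the set preceding $z$. The cost of $z$ forces $|S\cap B|/|B|\ge1/R-\eta$.

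Let $B'$ consist of the vertices $b$ for which $S$ contains some $(b,\lambda_b)$, and fix one such label for each. A concept $b\in S\setminus B'$ costs $1/(\eta|B|)$, so there are at most $\eta R|B|$ of them. Since $\eta(1+R)\le1/(8R^3)$, we obtain $|B'|\ge|B|/(2R)$.

Write $y_b=y_{b,\lambda_b}(S)$. The costs of the concepts $(b,\lambda_b)$ give $\sum_{b\in B'}1/(\eta+y_b)\le R|B|$. By Cauchy–Schwarz,
$$\sum_{b\in B'}(\eta+y_b)\ge\frac{|B'|^2}{R|B|}\ge\frac{|B|}{4R^3}.$$
By regularity on $B$, at least a $(1/(4R^3)-\eta)$-fraction of the edges $e=(a,b)$ have $b\in B'$ and $(e,\lambda_b)\in S$.

Call such an edge *supported* if $S$ contains some $(a,\alpha)$ with $\pi_e(\alpha)=\lambda_b$. For an unsupported edge, the concept $(e,\lambda_b)$ costs $1/(\eta|E|)$. There are therefore at most $\eta R|E|$ unsupported edges, and at least a $1/(8R^3)$-fraction of all edges are supported.

The set $S$ contains at most $R|A|$ concepts of the first row. So at most a $1/(16R^3)$-fraction of $A$ has more than $16R^4$ labels in $S$. By regularity on $A$, discarding these vertices leaves at least a $1/(16R^3)$-fraction of the edges supported.

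Give each remaining $a$ a uniformly random label among those it has in $S$. Give each $b\in B'$ the label $\lambda_b$, and fill in missing labels arbitrarily. The expected satisfied fraction is at least $1/(256R^7)=\xi$.

It is therefore NP-hard to distinguish $C^*\le7$ from $C^*>R$ at range $R^{O(1)}$. Taking $R$ to be a sufficiently small fixed power of $\rho$ proves part (a). ∎

### F.2 Prerequisites of Height Two

Svensson [19, Theorem 1.1] proves the following under the Unique Games Conjecture. For every $\xi>0$, it is NP-hard to distinguish $n$-vertex digraphs with a feedback vertex set of size at most $\xi n$ from those in which every feedback vertex set has size at least $(1-\xi)n$.

For each vertex $v$, create concepts $v$ and $v'$. The concept $v$ has no prerequisites and attempt cost one. Its success probability is $1/\rho$ before $v'$ and one afterwards. The concept $v'$ has the in-neighbors of $v$ as prerequisites, attempt cost $1/n$, and success probability one. This oracle is capped additive with range at most $\rho$.

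For a valid order, let $F$ be the set of vertices $v$ taught before $v'$. The order costs $n+1+(\rho-1)|F|$. Each vertex outside $F$ follows all its in-neighbors, so $F$ meets every directed cycle.

Conversely, let $F$ be a feedback vertex set. Teach $F$ first. Then teach the other vertices in topological order, each immediately after its primed copy, and finish with the remaining primed concepts. This order is valid and costs $n+1+(\rho-1)|F|$.

Hence $C^*=n+1+(\rho-1)\tau$, where $\tau$ is the minimum size of a feedback vertex set. The ratio between the two cases tends to $\rho$ as $\xi\to0$ and $n\to\infty$, which proves part (b). ∎
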